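# Rigorous stopping criteria for quadrature of the matrix logarithm without spectral information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive quadrature for the matrix logarithm stops when successive approximations agree, but this test carries no guarantee. We prove that the samples of the integrand can certify the result for every nonsingular matrix $A$ for which they exist. For the trapezoidal rule in the logarithm of the shift, we form an indicator $\delta$ from two alternating sums of the samples. If $\delta\le 1/4$, then $A$ has no eigenvalue on $(-\infty,0]$ and the discretization error is at most $19\delta^4$, whatever the dimension or nonnormality of $A$. The exponent is optimal. For the double-exponential formula, the usual difference of successive sums also gives a rigorous bound, after an explicit correction involving the norms of the samples and upper bounds for $\|A\|$ and $\|A^{-1}\|$. An algorithm based on the first result accounts for truncation and for inexact solves with known residual norms. For $\log(A)\boldsymbol b$, one additional random right-hand side gives a guarantee with any prescribed failure probability. If $\boldsymbol b$ is cyclic and $A$ has order $m$, a deterministic guarantee based on products and shifted solves with $A$ requires at least $m-1$ of them.

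## 1. Introduction

We call $A\in\mathbb C^{m\times m}$ *admissible* if it has no eigenvalue on $(-\infty,0]$. Such a matrix has a principal logarithm. Substituting $t=1/(1+e^x)$ in [1, Theorem 11.1] gives

$$
\log(A)=\int_{-\infty}^{\infty}F(x)\,dx,\qquad F(x)=\frac{e^x}{1+e^x}I-e^x(A+e^xI)^{-1}. \tag{1.1}
$$

Quadrature for (1.1) is an alternative to inverse scaling and squaring [2]. Its linear systems are independent, and it can produce $\log(A)\boldsymbol b$ without forming $\log(A)$. Tatsuoka et al. [3] applied the double-exponential (DE) formula [4] to this problem. Okayama and Setogawa [5] recently gave a version that needs no norms or eigenvalues of $A$.

Both adaptive algorithms stop on a heuristic comparison of successive sums. The choice of a stopping criterion is left open in [3], and a guarantee that includes rounding errors is left open in [5]. The difficulty is that an error bound requires a region in which the integrand is analytic and bounded. For a general analytic integrand, samples cannot reveal such a region, and every stopping test can be deceived [6]. Verified DE integration therefore establishes the region separately [7].

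The rigorous bounds for matrix functions known to us also use separate information. The bound in [5] assumes that $A$ is diagonalizable with positive eigenvalues, and uses the extreme eigenvalues and the condition number of the eigenvectors. Aceto and Durastante [8] use the field of values. The a posteriori bounds in [9, Corollary 2.2], [10] and [11] concern Hermitian matrices with known spectral bounds. Miyajima's verified logarithm [12] starts from an approximate diagonalization or block diagonalization.

We show that the integrand in (1.1) needs no such information. Put

$$
T(h)=h\sum_{k\in\mathbb Z}F(kh),\qquad D_\pm=h\sum_{k\in\mathbb Z}(\pm i)^kF(kh),\qquad
\delta=\frac{\max\{\|D_+\|,\|D_-\|\}}{2\pi}+e^{-\pi^2/(2h)}. \tag{1.2}
$$

Our main result, Theorem 3.3, assumes only that $A$ and the shifted matrices in these sums are nonsingular. It states that

$$
\delta\le\tfrac14\quad\Longrightarrow\quad A\text{ is admissible and }\ \|\log(A)-T(h)\|\le 19\,\delta^4 .
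$$

The matrix may be complex or defective, and its field of values may meet the branch cut. Forming $D_\pm$ takes no further solve or matrix product. Conversely, every admissible matrix passes the test for small $h$. We also prove a bound for the DE formula in terms of the difference tested in [5]. We then treat other functions, finite sums, inexact solves and $\log(A)\boldsymbol b$.

Several ingredients are classical. Poisson summation is a standard tool for the trapezoidal rule [13]. Our reconstruction of $F$ between the nodes is a barycentric formula with alternating weights, as in Berrut [14]. Bounding a resolvent through the norm of a function of $A$ is an idea from Nevanlinna's multicentric calculus [15]. Norm estimation with a random vector goes back to Dixon [16].

Section 2 recalls the method of [5]. Section 3 contains the new results, and Section 4 gives examples that can be worked out exactly. Section 5 concludes, and the appendix proves the lower bound for deterministic methods.

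## 2. The algorithm of Okayama and Setogawa

Throughout, $\|\cdot\|$ is any submultiplicative matrix norm with $\|I\|=1$, for example the $1$-, $2$- or $\infty$-norm.

### 2.1. Idea of the approximation

Let $\theta(t)=\pi\sinh t$, and put

$$
F_{\rm DE}(t)=\theta'(t)F(\theta(t)),\qquad S(h)=h\sum_{k\in\mathbb Z}F_{\rm DE}(kh).
$$

The approximation $S_n$ in [5] is $S(1/n)$ truncated to $|k|\le\lceil n\operatorname{arsinh}(\pi n)\rceil$. The adaptive algorithm doubles $n$, keeps the earlier samples, and stops when all entries of $S_{2n}-S_n$ are small.

### 2.2. Evaluation of the discretization error

The analysis in [5] rests on the following result. The matrix form follows from the scalar form by applying linear functionals of norm one.

**Theorem 2.1** (classical; see Stenger [17]). *Let $\Phi$ be a matrix-valued function that is analytic on $|\operatorname{Im}t|\le d$ and decays there at least exponentially, uniformly as $|\operatorname{Re}t|\to\infty$. Put $\mathcal N=\int_{\mathbb R}(\|\Phi(t+id)\|+\|\Phi(t-id)\|)\,dt$. Then*

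$$
\Bigl\|\int_{\mathbb R}\Phi(t)\,dt-h\sum_{k\in\mathbb Z}\Phi(kh)\Bigr\|\le\mathcal N\,\frac{e^{-2\pi d/h}}{1-e^{-2\pi d/h}} .
$$

In [5], $d$ and $\mathcal N$ are obtained from the extreme eigenvalues. The adaptive algorithm does not compute these, so the bound gives no support to its stopping test. In Section 3.4 we obtain $d$ and $\mathcal N$ from the samples.

## 3. Stopping criteria proposed in this study

### 3.1. Idea of the criteria

The scalar counterpart of $F$ is

$$
f(x,\lambda)=\frac{\lambda}{\lambda+e^x}-\frac1{1+e^x},\qquad\text{and}\qquad
f(x,-e^\zeta)=\frac{\cosh(\zeta/2)}{2\cosh(x/2)\sinh((\zeta-x)/2)}. \tag{3.1}
$$

The values of $F$ at different points are linked by the resolvent identity, which here reads

$$
F(\zeta)F(x)=f(x,-e^\zeta)F(\zeta)+f(\zeta,-e^x)F(x). \tag{3.2}
$$

To check it, replace $A$ by $\lambda$. Both sides have the same poles and residues, are bounded at infinity, and vanish at $\lambda=1$.

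An alternating sum of samples has the form $g(A)$, where the scalar function $g$ is bounded away from zero on the branch cut. A small value of $\|g(A)\|$ therefore keeps the spectrum away from the cut. For a nonnormal matrix, the location of the spectrum does not bound the error. We close this gap in two ways. For $T(h)$, the error is itself a power series in $D_+$ and $D_-$. For the DE formula, (3.2) bounds $F$ off the real axis.

### 3.2. Evaluation of the truncation error

**Lemma 3.1.** *Let $A$ be nonsingular, $\mu\ge\max\{\|A\|,\|A^{-1}\|\}$ and $L=\log(2\mu)$. For complex $\zeta$ with $|\operatorname{Re}\zeta|\ge L$, the matrix $F(\zeta)$ exists and $\|F(\zeta)\|\le 2e^{L-|\operatorname{Re}\zeta|}$. Moreover,*

$$
h\sum_{|k|>N}\|F(kh)\|\le4e^{L-Nh}\ \text{ if }Nh\ge L,\qquad
h\sum_{|k|>N}\|F_{\rm DE}(kh)\|\le4e^{L-\theta(Nh)}\ \text{ if }\theta(Nh)\ge L .
$$

*Proof.* Note that $\mu\ge1$, and put $s=e^\zeta$. If $|s|\ge2\mu$, write $F(\zeta)=A(A+sI)^{-1}-(1+s)^{-1}I$. The Neumann series bounds each term by $2\mu/|s|$. If $|s|\le1/(2\mu)$, it bounds each term in (1.1) by $2\mu|s|$. The sums are bounded by the corresponding integrals, because $e^{-t}$ and $\theta'(t)e^{-\theta(t)}$ decrease. ∎

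### 3.3. A bound that depends only on the indicator

Fix $h>0$. For $\lambda\notin(-\infty,0]$, define

$$
\omega=\frac{\pi}{2h},\qquad q=e^{-\pi\omega},\qquad z_\pm(\lambda)=q\,\lambda^{\pm i\omega}.
$$

Then $z_+z_-=q^2$ and $\max_\pm|z_\pm|=e^{-\omega(\pi-|\arg\lambda|)}<1$. We use the Mellin integral

$$
\int_0^\infty\frac{s^{w-1}}{\lambda+s}\,ds=\frac{\pi\lambda^{w-1}}{\sin\pi w}\qquad(0<\operatorname{Re}w<1). \tag{3.3}
$$

By analytic continuation it gives

$$
\hat f(t):=\int_{\mathbb R}f(x,\lambda)e^{itx}dx=\frac{\pi(\lambda^{it}-1)}{i\sinh\pi t}.
$$

Hence $\hat f(0)=\log\lambda$. This formula and Poisson summation yield

$$
\hat f(\pm l\omega)=\pm\frac{2\pi}{i}\,\frac{z_\pm^l-q^l}{1-q^{2l}}\quad(l\ge1),\qquad
h\sum_{k\in\mathbb Z}i^{jk}f(kh,\lambda)=\sum_{l\equiv j\ (\mathrm{mod}\ 4)}\hat f(l\omega). \tag{3.4}
$$

Both $f$ and $\hat f$ decay exponentially, locally uniformly in $\lambda$. Thus the summation formula applies, and $\lambda$ may be replaced by any admissible matrix.

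The next lemma is the key step. It does not assume that $A$ is admissible. We prove it in Section 3.7.

**Lemma 3.2.** *Let $A$ and all $A+e^{kh}I$, $k\in\mathbb Z$, be nonsingular, and define $\delta$ by (1.2). If $\delta\le1/4$, then $A$ is admissible and $\|z_\pm(A)\|\le1.1\,\delta$.*

**Theorem 3.3.** *Let $A$ and all $A+e^{kh}I$, $k\in\mathbb Z$, be nonsingular, and suppose that $\delta\le1/4$. Then $A$ is admissible and*

$$
\|\log(A)-T(h)\|\le19\,\delta^4 .
$$

*More generally, $\|\log(A)-T(h/p)\|\le12.7\,(1.1\,\delta)^{4p}$ for every positive integer $p$.*

*Proof.* By Lemma 3.2, $A$ is admissible. Poisson summation with step $h/p$ gives

$$
T(h/p)-\log(A)=\frac{2\pi}{i}\sum_{l=4p,\,8p,\dots}\frac{z_+(A)^l-z_-(A)^l}{1-q^{2l}}. \tag{3.5}
$$

Put $r=1.1\delta\le0.275$. Since $q\le\delta\le1/4$, the norm of (3.5) is at most

$$
\frac{4\pi r^{4p}}{(1-r^4)(1-q^8)}\le12.7\,r^{4p}.
$$

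Finally, $12.7\cdot1.1^4<19$. ∎

One successful test on a coarse grid thus determines a sufficient mesh size for every tolerance.

The indicator is closely related to the usual one. We have $D_+=C+iC'$ and $D_-=C-iC'$, where $C=\frac12(T(4h)-T(2h))$ and $C'$ is the same difference on the grid shifted by $h$. Theorem 3.3 is a rigorous form of the familiar rule that each halving of the mesh squares the error.

The converse is as follows.

**Proposition 3.4.** *Let $A$ be admissible, and let $\|A^{it}\|\le Ke^{\vartheta|t|}$ for all real $t$, with $0\le\vartheta<\pi$. If $r:=Ke^{-\pi(\pi-\vartheta)/(2h)}\le1/4$, then $\delta\le4r$.*

*Proof.* We have $\|z_\pm(A)\|\le r$, and $q\le r$ because $K\ge1$. By (3.4),

$$
\frac{\|D_\pm\|}{2\pi}\le\frac1{1-q^2}\Bigl(\frac r{1-r^2}+\frac q{1-q^2}\Bigr)\le3r .
$$

Adding $q$ gives the claim. ∎

By the Jordan form, such a $K$ exists for every $\vartheta$ larger than the maximum of $|\arg\lambda|$ over the eigenvalues. The quantities $K$ and $\vartheta$ determine when the test succeeds, but they are not needed to perform it.

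### 3.4. A bound for the DE formula

With $L$ as in Lemma 3.1 and $0<h\le1$, put

$$
d_1=\arctan\frac{3\pi}{4(L+6)},\qquad \rho=\frac{10(L+2)}{h\sinh(\pi d_1/h)},\qquad
g(\lambda)=h\sum_{k\in\mathbb Z}(-1)^k\theta'(kh)f(\theta(kh),\lambda).
$$

Then $g(A)=S(2h)-S(h)$.

We record some elementary estimates. Since $L\ge\log2$, we have $\cos d_1>0.943$. For $t=a+iv$ with $|v|\le d_1$, write $\theta(t)=\xi+iy$, so that $\xi=\pi\sinh a\cos v$ and $y=\pi\cosh a\sin v$. Then $\pi|\sin v|\le|y|\le(\pi+|\xi|)\tan d_1$. It follows that

$$
|y|\le\tfrac{3\pi}4\ \text{ if }|\xi|\le L+2,\qquad \operatorname{Re}\theta'\ge2.96,\qquad |d\theta|\le1.07\,d\xi\ \text{ on horizontal lines}. \tag{3.6}
$$

For any $w=\xi+iy$, we also have

$$
\frac{|\sinh(w/2)|}{\cosh(\xi/2)}\ge\max\{|\tanh\tfrac\xi2|,|\sin\tfrac y2|\},\qquad
1\ge\frac{|\cosh(w/2)|}{\cosh(\xi/2)}\ge\max\{|\tanh\tfrac\xi2|,|\cos\tfrac y2|\}. \tag{3.7}
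$$

The following scalar estimate is proved in Section 3.8.

**Lemma 3.5.** *If $x\notin h\mathbb Z$, $|\operatorname{Im}x|\le d_1-h/\pi$ and $|\operatorname{Re}\theta(x)|\le L$, then*

$$
\Bigl|g(-e^{\theta(x)})-\frac{\pi}{\sin(\pi x/h)}\Bigr|\le\rho .
$$

**Theorem 3.6.** *Let $0<h\le1$, and let $A$ and all $A+e^{\theta(kh)}I$, $k\in\mathbb Z$, be nonsingular. Let $L=\log(2\mu)$ with $\mu\ge\max\{\|A\|,\|A^{-1}\|\}$, and put*

$$
\delta_{\rm DE}=\|S(2h)-S(h)\|+\rho,\qquad \Sigma=\sum_{k\in\mathbb Z}\|F_{\rm DE}(kh)\| .
$$

*If $\delta_{\rm DE}\le1/3$, then $A$ is admissible, and for every positive integer $p$,*

$$
\|\log(A)-S(h/p)\|\le(4+7L\Sigma)\,\delta_{\rm DE}^{\,2p-1}.
$$

*Proof.* Define $d$ by $e^{-\pi d/h}=\delta_{\rm DE}$. Since $e^{1-\pi d_1/h}\le\rho\le\delta_{\rm DE}\le1/3$, we have $h/\pi\le d\le d_1-h/\pi$.

Let $|\operatorname{Im}x|\le d$, $x\notin h\mathbb Z$, $\zeta=\theta(x)$ and $|\operatorname{Re}\zeta|\le L$. Because $|\sin(\pi x/h)|\le e^{\pi d/h}$, Lemma 3.5 gives

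$$
|g(-e^\zeta)|-\|g(A)\|\ge(\pi-1)\,\delta_{\rm DE}>0. \tag{3.8}
$$

Hence $-e^\zeta$ is not an eigenvalue of $A$. The points $x\in h\mathbb Z$ are covered by the hypothesis, and those with $|\operatorname{Re}\zeta|\ge L$ by Lemma 3.1. Also, $1+e^\zeta\ne0$ by (3.6). Therefore $F_{\rm DE}$ is analytic on $|\operatorname{Im}x|\le d$, where it decays double-exponentially. Taking $x$ real shows that $A$ is admissible.

Next, apply (3.2) at the nodes, multiply by $(-1)^kh\theta'(kh)$, and sum. This gives

$$
F(\zeta)\bigl(g(A)-g(-e^\zeta)I\bigr)=h\sum_k(-1)^kf(\zeta,-e^{\theta(kh)})F_{\rm DE}(kh). \tag{3.9}
$$

Suppose that $|\operatorname{Im}x|=d$ and $|\operatorname{Re}\zeta|\le L$. Then $y=\operatorname{Im}\zeta$ satisfies $0.98h\le|y|\le3\pi/4$, so $|\sin y|\ge0.7h$. By (3.1), (3.7) and $\cosh(a+b)\le2\cosh a\cosh b$,

$$
|f(\zeta,-e^{\theta(kh)})|\le\frac2{|\sin y|}\le\frac{2.86}h .
$$

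Now (3.8) and (3.9) give $\|F(\zeta)\|\le1.34\,\Sigma/\delta_{\rm DE}$.

On the rest of the two boundary lines we use Lemma 3.1. By (3.6),

$$
\mathcal N\le2\cdot1.07\Bigl(2L\cdot\frac{1.34\,\Sigma}{\delta_{\rm DE}}+4\Bigr)\le\frac{5.8L\Sigma+2.9}{\delta_{\rm DE}} .
$$

Theorem 2.1 with step $h/p$ bounds the error by $\frac98\mathcal N\delta_{\rm DE}^{2p}$, which proves the claim. ∎

**Remark.** With $h=1/(2n)$ and $p=1$, the theorem turns the difference tested in [5] into a rigorous bound. If $\pi^2n\ge L$, Lemma 3.1 gives $\|S_n-S(1/n)\|\le4e^{L-\pi^2n}$ and bounds the tail of $\Sigma$. For admissible $A$, the Riemann sums $S(h)$ converge, so the test succeeds for all small $h$.

### 3.5. Extension to fractional powers and Stieltjes functions

The samples and the test of Theorem 3.3 also serve other functions. Let $\sigma$ be a positive measure on $\mathbb R$ with $\int e^{-|x|}d\sigma(x)<\infty$, and put

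$$
\varphi(\lambda)=\int f(x,\lambda)\,d\sigma(x).
$$

Up to its sign and an additive constant, every Stieltjes function $\int_{(0,\infty)}(\lambda+s)^{-1}d\tilde\sigma(s)$ has this form, with $d\sigma(x)=d\tilde\sigma(s)/s$ and $s=e^x$. Define

$$
\gamma(\lambda)=h\sum_k(-1)^kf(kh,\lambda),\qquad \ell_k(x)=(-1)^{k+1}\frac{h\,f(x,-e^{kh})}{\gamma(-e^x)} .
$$

At the nodes we set $\ell_k(kh)=1$ and $\ell_k(jh)=0$ for $j\ne k$. These functions do not depend on $A$.

**Theorem 3.7.** *Under the assumptions of Theorem 3.3, the following hold.*

*(a) For $0<\alpha<1$, the sum $T_\alpha=\frac{\sin\pi\alpha}{\pi}\,h\sum_ke^{(1-\alpha)kh}(A+e^{kh}I)^{-1}$ satisfies*

$$
T_\alpha=(I+E)A^{-\alpha}\quad\text{with}\quad\|E\|\le6\,\delta^4.
$$

*(b) Put $w_k=\int\ell_k\,d\sigma$ and $\bar w_k=\int|\ell_k|\,d\sigma$. Whenever the right-hand side is finite,*

$$
\Bigl\|\varphi(A)-\sum_kw_kF(kh)\Bigr\|\le8\,\delta^2\sum_k\bar w_k\|F(kh)\| .
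$$

*Proof.* Put $r=1.1\delta$.

(a) By (3.3) and Poisson summation,

$$
E=\sum_{l\in4\mathbb Z\setminus\{0\}}\frac{\sin\pi\alpha}{\sin\pi(\alpha-il\omega)}A^{il\omega}.
$$

Since $|\sin\pi(\alpha-il\omega)|\ge\sinh(\pi|l|\omega)$, Lemma 3.2 gives $\|E\|\le4r^4/((1-r^4)(1-q^8))\le6\delta^4$.

(b) By (3.4),

$$
\gamma=\frac{2\pi}i\sum_{l=2,6,\dots}\frac{z_+^l-z_-^l}{1-q^{2l}}
=\frac{2\pi}i\Bigl(\frac{z_+^2}{1-z_+^4}+\sum_{l=2,6,\dots}\frac{q^{2l}z_+^l-z_-^l}{1-q^{2l}}\Bigr). \tag{3.10}
$$

The first expression gives $\|\gamma(A)\|\le16\delta^2\le1$.

Let $x\notin h\mathbb Z$, and let $\lambda$ approach $-e^x$ from below. Then $|z_+|\to1$ and $|z_-|\to q^2$. In the limit, the last sum in (3.10) has modulus below $0.01$, so $|\gamma(-e^x)|\ge2\pi\cdot0.49>3$.

Summing (3.2) as in (3.9) gives

$$
\bigl(I-\gamma(A)/\gamma(-e^x)\bigr)F(x)=\sum_k\ell_k(x)F(kh).
$$

The inverse of the first factor differs from $I$ by at most $\|\gamma(A)\|/(3-\|\gamma(A)\|)\le8\delta^2$. Integration against $\sigma$ completes the proof. ∎

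### 3.6. A practical algorithm for $\log(A)$ and $\log(A)\boldsymbol b$

In this subsection $\|\cdot\|$ is the spectral norm. We approximate $\log(A)B$, where $B$ is a vector or a matrix. The norms in (1.2) are bounded by means of a *probe* $V$, which is either $I$ or a single random vector. The shifted systems may be solved by any method, since only their residuals enter the bound.

> **Algorithm 1.** *Input:* $A$, $B$, a probe $V$, $h>0$ and $N\in\mathbb N$. Write $s_k=e^{kh}$. All sums run over $|k|\le N$.
>
> 1. For $s=0$ and each $s=s_k$, compute any $Y(s)\approx(A+sI)^{-1}V$, and put $r(s)=\|V-(A+sI)Y(s)\|$. Report failure if some $r(s)>1/2$.
> 2. Put $\mu=\max\{\|AV\|,2\|Y(0)\|\}$ and $\tau=8\mu e^{-Nh}$. Report failure if $e^{Nh}<2\mu$.
> 3. Compute
> $$\widehat D_\pm=h\sum(\pm i)^ks_k\Bigl(\frac V{1+s_k}-Y(s_k)\Bigr),\qquad \eta_1=2h\sum s_k\|Y(s_k)\|\,r(s_k).$$
> 4. Put $\hat\delta=q+(\max_\pm\|\widehat D_\pm\|+\eta_1+\tau)/(2\pi)$. Report failure if $\hat\delta>1/4$.
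> 5. Compute any $X_k\approx(A+s_kI)^{-1}B$. Put $r_k'=\|B-(A+s_kI)X_k\|$ and $\eta_2=2h\sum s_k\|Y(s_k)\|\,r_k'$.
> 6. Return
> $$\widehat T=h\sum s_k\Bigl(\frac B{1+s_k}-X_k\Bigr),\qquad \eta=(19\hat\delta^4+\tau)\|B\|+\eta_2 .$$

If $B=V=I$, one can take $X_k=Y(s_k)$. We assume that the residuals, sums and norms are evaluated exactly. Each norm is used only as an upper bound, so interval arithmetic and Frobenius norms preserve the following guarantee.

**Theorem 3.8.** *Let $A\in\mathbb C^{m\times m}$ be arbitrary. Call an output of Algorithm 1 correct if $A$ is admissible and $\|\log(A)B-\widehat T\|\le\eta$.*

*(a) If $V=I$, every output is correct.*

*(b) Fix $A$, $h$, $N$ and $\beta\in(0,1)$. Let $V=\sqrt{(2N+5)/\beta}\;\boldsymbol g$, where $\boldsymbol g\in\mathbb C^m$ is a standard complex Gaussian vector. The probability of an incorrect output is at most $\beta$, however the approximate solutions are produced.*

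*Proof.* We select at most $2N+5$ unit vectors, which do not depend on $V$:

- for each of the $2N+2$ shifts $s$, a left singular vector for the smallest singular value of $A+sI$;
- a right singular vector for the largest singular value of $A$;
- the same for the two truncated sums $D_\pm^N=h\sum_{|k|\le N}(\pm i)^kF(kh)$, if they exist.

Consider the event that $\|v^*V\|\ge1$ for every selected $v$. It always holds in case (a). In case (b), $|v^*\boldsymbol g|^2$ is exponentially distributed with mean one, so the event fails with probability at most $\beta$. Assume that it holds and that the algorithm returns an output.

For a vector of the first kind,

$$
1\le\|v^*V\|\le\sigma_{\min}(A+sI)\|Y(s)\|+r(s).
$$

Hence $A+sI$ is nonsingular and $\|(A+sI)^{-1}\|\le2\|Y(s)\|$. The other vectors give $\|A\|\le\|AV\|$ and

$$
\|D_\pm^N\|\le\|D_\pm^NV\|\le\|\widehat D_\pm\|+\eta_1.
$$

Lemma 3.1 therefore applies with the computed $\mu$. It shows that the omitted samples exist and contribute at most $\tau$ to each sum. Thus $\delta\le\hat\delta\le1/4$, and Theorem 3.3 applies. The discretization, truncation and solution errors are at most $19\hat\delta^4\|B\|$, $\tau\|B\|$ and $\eta_2$, respectively. ∎

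The next theorem shows that the algorithm can reach every tolerance.

**Theorem 3.9.** *Let $A$ be admissible, with $K$ and $\vartheta$ as in Proposition 3.4. Let $\|B\|\le1$ and $0<\varepsilon\le1/2$. Put*

$$
\nu=\max\{1,\|V\|\},\qquad \mu_0=\max\{\|A\|,\|A^{-1}\|\},\qquad \Gamma=\sup_{s>0}\|s(A+sI)^{-1}\|.
$$

*Algorithm 1 returns an output with $\eta\le\varepsilon$ provided that*

$$
\frac1h\ge\frac{\log\bigl((32K\nu)^4/\varepsilon\bigr)}{2\pi(\pi-\vartheta)},\qquad
Nh\ge\log\frac{96\,\nu\mu_0}\varepsilon,\qquad
r(s),\,r_k'\le\frac{\varepsilon}{12\,\nu\,\Gamma(2N+1)h}.
$$

*Proof.* Since $\Gamma\ge1$ and $Nh\ge1$, Step 1 succeeds, and $2\|Y(s)\|\le3\nu\|(A+sI)^{-1}\|$. Hence $\mu\le3\nu\mu_0$, Step 2 succeeds, and $\tau,\eta_1,\eta_2\le\varepsilon/4$. Lemma 3.1 gives

$$
\|\widehat D_\pm\|\le\nu\bigl(\|D_\pm\|+8\mu_0e^{-Nh}\bigr)+\eta_1\le\nu\|D_\pm\|+\varepsilon/2 .
$$

By Proposition 3.4, $\delta\le\varepsilon^{1/4}/(8\nu)$. Therefore $\hat\delta\le\nu\delta+\varepsilon/(2\pi)\le\varepsilon^{1/4}/4$. Step 4 succeeds, and $\eta\le(19/256+1/2)\varepsilon$. ∎

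For the Gaussian probe, the expected value of $\|V\|^2$ is $m(2N+5)/\beta$. The dimension and the failure probability thus affect $1/h$ only through an additive logarithm.

For adaptive use, call the algorithm for $j=1,2,\dots$ until $\eta\le\varepsilon$. One valid schedule is $h=2^{-j}$, $N=4^j$, with residuals below $e^{-2^j}$. Its grids are nested. With $V=I$, the loop terminates if and only if $A$ is admissible.

With a fresh Gaussian probe and failure probability $2^{-j}\beta$ at stage $j$, an incorrect output has total probability at most $\beta$. For admissible $A$ the loop then terminates almost surely, because $\nu=O(4^j)$ almost surely.

Randomness cannot be avoided in the vector case. Recall that $\boldsymbol b$ is *cyclic* for $A$ if $\boldsymbol b,A\boldsymbol b,\dots,A^{m-1}\boldsymbol b$ span $\mathbb C^m$, as they do for almost every pair.

**Theorem 3.10.** *Consider a deterministic method that accesses $A$ only through vector products $Ax$ and solves $(A+zI)^{-1}x$, with adaptively chosen $x\in\mathbb C^m$ and $z\in\mathbb C$. Suppose that every error bound it returns for $\log(A)\boldsymbol b$ is valid whenever $A$ is admissible. If $A$ is admissible and $\boldsymbol b$ is cyclic, the method needs at least $m-1$ such operations before it can return a finite bound.*

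The proof is in the appendix.

### 3.7. Proof of Lemma 3.2

Put $c_l=(1-q^2)/(1-q^{2l})\in(0,1]$, and define

$$
\chi(z,w)=\sum_{l=3,7,\dots}c_lw^l-\sum_{l=5,9,\dots}c_lz^l,
$$

$$
y_\pm(\lambda)=\pm\frac{i(1-q^2)}{2\pi}\,h\sum_k(\pm i)^kf(kh,\lambda)+q-\chi(q,q).
$$

The functions $y_\pm$ are holomorphic away from $0$ and the points $-e^{kh}$. In particular, they are holomorphic near the spectrum of $A$. The alternating series $q-\chi(q,q)=q-c_3q^3+c_5q^5-\cdots$ has its sum in $[0,q]$. Hence $\|y_\pm(A)\|\le\delta$, and the open set

$$
\mathcal U=\{\lambda:\ |y_+(\lambda)|<0.26,\ |y_-(\lambda)|<0.26\}
$$

contains the spectrum. For $\lambda\notin(-\infty,0]$, equation (3.4) reads

$$
z_\pm=y_\pm+\chi(z_\pm,z_\mp). \tag{3.11}
$$

*Step 1: location of the spectrum.* Let $\lambda\in\mathcal U\setminus(-\infty,0]$. By symmetry, assume that $|z_+|\ge|z_-|$. Then $|z_+|<1$ and $|z_-|\le q\le1/4$. By (3.11),

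$$
\Bigl|\frac{y_+}{1-q^2}-\frac{z_+}{1-z_+^4}\Bigr|
=\Bigl|\sum_{l=1,5,\dots}\frac{q^{2l}z_+^l}{1-q^{2l}}-\sum_{l=3,7,\dots}\frac{z_-^l}{1-q^{2l}}\Bigr|
\le\frac{q^2}{(1-q)(1-q^2)}\le\frac4{45}.
$$

It follows that

$$
\frac{|z_+|}{1+|z_+|^4}\le\frac{16}{15}\cdot0.26+\frac4{45}<0.37 .
$$

Since $t/(1+t^4)\ge0.39$ on $[0.4,1]$, we obtain $|z_\pm|<0.4$.

On the other hand, $\max_\pm|z_\pm|\to1$ as $\lambda$ approaches a point of the negative real axis. The open set $\mathcal U$ therefore does not meet that axis, and $A$ is admissible.

*Step 2: passage from the spectrum to the norm.* If the arguments of $\chi$ are numbers or matrices of norm at most $t<1$, then $\chi$ has norm at most $t^3/(1-t^2)$. On the bidisk $|z|,|w|\le0.4$ we thus have $|\chi|<0.08$. Its Lipschitz constant there, for the maximum norm, is at most

$$
\sum_{l=3,5,\dots}l\,(0.4)^{l-1}<0.65.
$$

Define holomorphic functions on $\mathcal U$ by

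$$
z_\pm^{(0)}=0,\qquad z_\pm^{(j+1)}=y_\pm+\chi\bigl(z_\pm^{(j)},z_\mp^{(j)}\bigr).
$$

They are bounded by $0.34$. By (3.11), Step 1 and the Lipschitz bound, they converge uniformly on $\mathcal U$ to $z_\pm$. Hence $z_\pm^{(j)}(A)\to z_\pm(A)$.

The same recursion holds at $A$, because the series converge uniformly on $\mathcal U$. If $\|z_\pm^{(j)}(A)\|\le1.1\delta$, then $\delta\le1/4$ gives

$$
\|z_\pm^{(j+1)}(A)\|\le\delta+\frac{(1.1\delta)^3}{1-(1.1\delta)^2}\le1.1\,\delta .
$$

Induction and passage to the limit complete the proof. ∎

The argument uses only the holomorphic functional calculus. Theorem 3.3 therefore holds in every unital complex Banach algebra, and in particular for bounded operators.

### 3.8. Proof of Lemma 3.5

Put $\zeta=\theta(x)$ and $G(t)=\theta'(t)f(\theta(t),-e^\zeta)$, and consider the strip $|\operatorname{Im}t|\le d_1$. Write $\xi=\operatorname{Re}\theta(t)$ and $w=\zeta-\theta(t)$. By (3.6) and (3.7),

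$$
|\cosh(\theta(t)/2)|\ge0.38\cosh(\xi/2),\qquad |w|\ge2.96\,|t-x|.
$$

If $|\operatorname{Re}w|\le2$, then $|\xi|\le L+2$, so $|\operatorname{Im}w|\le3\pi/2$. By (3.1), the only pole of $G$ in the strip is therefore $t=x$. Its residue is $-1$.

We integrate $\pi G(t)/\sin(\pi t/h)$ around rectangles whose vertical sides lie midway between nodes. These sides contribute nothing in the limit, by double-exponential decay. The residue theorem gives

$$
g(-e^\zeta)-\frac\pi{\sin(\pi x/h)}=\frac1{2i}\Bigl(\int_{\mathbb R-id_1}-\int_{\mathbb R+id_1}\Bigr)\frac{G(t)}{\sin(\pi t/h)}\,dt. \tag{3.12}
$$

On both lines, $|w|\ge2.96h/\pi$. Thus either $|\operatorname{Re}w|\ge0.66h$ or $0.66h\le|\operatorname{Im}w|\le3\pi/2$. In either case, (3.7) gives $|\sinh(w/2)|\ge0.3h\cosh(\operatorname{Re}w/2)$.

With $a=\operatorname{Re}\zeta$, the integral of $|G|$ along each line is at most

$$
\frac{1.07}{0.38\cdot0.3h}\int_{\mathbb R}\frac{\cosh(a/2)\,d\xi}{2\cosh(\xi/2)\cosh((a-\xi)/2)}
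=\frac{1.07\,a\coth(a/2)}{0.114\,h}\le\frac{10(L+2)}h .
$$

Since $|\sin(\pi t/h)|\ge\sinh(\pi d_1/h)$ on these lines, the right-hand side of (3.12) has modulus at most $\rho$. ∎

## 4. Examples

The examples are analytical and use the spectral norm. We report no numerical experiments.

### 4.1. Sharpness and cost

Let $A$ be a nonreal scalar, and put $r=\max_\pm|z_\pm(A)|$. As $h\to0$, we have $r\to0$ and $q=o(r)$. By (3.4) and (3.5),

$$
\delta\sim r,\qquad|\log(A)-T(h)|\sim2\pi\delta^4 .
$$

The exponent in Theorem 3.3 is therefore optimal, and the constant cannot be reduced below $2\pi$.

For Hermitian positive definite $A$ with condition number $\kappa$, Proposition 3.4 holds with $K=1$ and $\vartheta=0$. The certified discretization error is then $O(e^{-2\pi^2/h})$, uniformly in $A$. Shifts outside $[\lambda_{\min}/2,2\lambda_{\max}]$ can be handled by Neumann series in $A$ or $A^{-1}$, so at most $\log(4\kappa)/h+2$ factorizations are needed. For large $\kappa$ and small tolerance, this matches the leading term of the degree of the interpolants in [9], which are built from a known spectral interval.

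### 4.2. One difference is not enough

For $\lambda=e^\xi$, equations (3.5) and (3.10) become

$$
T(2h)-T(h)=\sum_{l=2,6,\dots}\frac{2\pi\sin(l\omega\xi)}{\sinh(\pi l\omega)},\qquad
T(h)-\xi=\sum_{l=4,8,\dots}\frac{2\pi\sin(l\omega\xi)}{\sinh(\pi l\omega)} .
$$

At $\xi=h/2$, the first series has derivative zero. The derivative of the second is an alternating series with strictly decreasing terms, so it is nonzero. Take

$$
A=e^{h/2}\begin{pmatrix}1&c\\0&1\end{pmatrix}.
$$

Then $\|T(2h)-T(h)\|\le2\pi/\sinh(\pi^2/h)$ for all $c$, whereas $\|T(h)-\log(A)\|\to\infty$ as $c\to\infty$. Two successive sums can thus agree to exponential accuracy while the error is arbitrarily large. A rigorous criterion needs more, such as the second alternating sum in Theorem 3.3 or the factor $4+7L\Sigma$ in Theorem 3.6.

### 4.3. A defective matrix in finite precision

The guaranteed bound can be much smaller than the error caused by the first step of inverse scaling and squaring. Use binary arithmetic with $6j$ significant bits, and put $c=2^j$. The unit roundoff is $u=c^{-6}$. Let $J$ be the $3\times3$ nilpotent Jordan block, and define

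$$
x=1+2^{-3j-1},\quad P=e_3e_4^{\mathsf T}+e_6e_7^{\mathsf T},\quad H=(I+xP)(J\oplus J\oplus J)(I-xP),\quad A=I+cH .
$$

Since $P^2=0$, we have $H^3=0$. The nonzero entries of $H$ are $1$ or $\pm x$, so the triangular matrix $A$ is exactly representable. The matrices $H$ and $H^2$ have disjoint supports. The nonzero entries of $H^2$ are also $1$ or $\pm x$, except that $(H^2)_{37}=-x^2$.

Rounding $U=A^{1/2}=I+\frac c2H-\frac{c^2}8H^2$ to nearest therefore changes a single entry:

$$
\widehat U=U-\tfrac1{32}c^{-4}e_3e_7^{\mathsf T}.
$$

The $(7,3)$ entry of $(U+sI)^{-1}$ vanishes. Its $(1,3)$ and $(7,9)$ entries both equal $\frac{c^2}8\bigl((1+s)^{-2}+2(1+s)^{-3}\bigr)$, whose square has integral $c^4/30$ over $(0,\infty)$. By (1.1) and the Sherman–Morrison formula,

$$
\bigl(2\log(\widehat U)-\log(A)\bigr)_{19}=-\frac1{480}.
$$

This error occurs for every $j$, even when the square root is correctly rounded and all later operations are exact.

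Now apply Algorithm 1 with $B=V=I$. We have

$$
\|A^{it}\|=O(c^2e^{|t|}),\qquad\|(A+sI)^{-1}\|=O\bigl((1+s)^{-1}+c^2(1+s)^{-3}\bigr).
$$

A backward stable solver gives $r(s)=O(u)(c+s)\|(A+sI)^{-1}\|$, so $\eta_1=\eta_2=O(u(c^5+Nh))$. Take $1/h$ and $Nh$ to be sufficiently large multiples of $\log c$. Then $\tau=O(1/c)$, and $\delta=O(1/c)$ by Proposition 3.4. Since $\hat\delta\le\delta+(\eta_1+\tau)/\pi$, the algorithm succeeds for large $j$ and returns $\eta=O(1/c)$, which tends to zero.

## 5. Concluding remarks

The samples used to approximate $\log(A)$ can prove both that the principal logarithm exists and that the approximation is accurate. For the trapezoidal rule in (1.1), the bound has an absolute constant and the optimal exponent. For the DE formula, the difference tested in [5] yields a rigorous bound after an explicit correction. Neither result assumes normality, diagonalizability or knowledge of the spectrum.

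Some limitations remain. Algorithm 1 covers all errors of the linear solver, but its residuals and sums must be evaluated exactly or enclosed. It can succeed only if the bound $\eta_1$ on the solver's contribution is below an absolute constant. The constants in Theorem 3.6 have not been optimized, and we do not know whether the DE formula admits a bound with an absolute constant like that of Theorem 3.3.

## Appendix A. Proof of Theorem 3.10

Suppose that the method returns a finite bound after at most $m-2$ operations. Each operation reveals the action of $A$ on one vector, namely the input of a product or the solution of a system. Let $\mathcal W$ be the span of these vectors.

Since $\boldsymbol b$ is cyclic, every left eigenspace of $A$ is one-dimensional. As $\dim\mathcal W^\perp\ge2$, there is a nonzero $v\perp\mathcal W$ that is not a left eigenvector. Let $\psi$ be the monic polynomial of least degree with $v^*\psi(-A)=0$. Its degree $d$ is at least two, and it divides $\det(A+sI)$. For every $x$,

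$$
v^*(A+sI)^{-1}x=\frac{n_x(s)}{\psi(s)},\qquad\deg n_x<d .
$$

The rows $v^*,\dots,v^*A^{d-1}$ are independent, so $x\mapsto n_x$ maps onto the polynomials of degree below $d$. Cyclicity gives $n_{\boldsymbol b}\ne0$.

Choose $s_0>0$ with $n_{\boldsymbol b}(s_0)\ne0$, and choose $a>0$ such that $-a$ is not a queried shift. For $\epsilon>0$, choose $x$ so that

$$
\psi(s)+n_x(s)=p_\epsilon(s):=\bigl((s-s_0)^2+\epsilon^2\bigr)(s+a)^{d-2}.
$$

Put $A_\epsilon=A+xv^*$. Then

$$
\det(A_\epsilon+sI)=\det(A+sI)\,\frac{p_\epsilon(s)}{\psi(s)}.
$$

Hence $A_\epsilon$ is admissible, and for small $\epsilon$ all queried systems remain nonsingular. Since $A_\epsilon=A$ on $\mathcal W$, the method receives the same answers for $A_\epsilon$. It therefore returns the same approximation and the same bound.

The Sherman–Morrison formula and (1.1) give

$$
v^*\log(A_\epsilon)\boldsymbol b=\int_0^\infty\Bigl(\frac{v^*\boldsymbol b}{1+s}-\frac{n_{\boldsymbol b}(s)}{p_\epsilon(s)}\Bigr)ds
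\sim-\frac{\pi\,n_{\boldsymbol b}(s_0)}{\epsilon\,(s_0+a)^{d-2}}\qquad(\epsilon\to0).
$$

Here the integral outside a fixed neighborhood of $s_0$ stays bounded. The returned bound is thus false for small $\epsilon$, a contradiction. ∎

## References

1. N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, 2008.
2. A. H. Al-Mohy, N. J. Higham, Improved inverse scaling and squaring algorithms for the matrix logarithm, *SIAM J. Sci. Comput.* 34 (2012) C153–C169.
3. F. Tatsuoka, T. Sogabe, Y. Miyatake, S.-L. Zhang, Algorithms for the computation of the matrix logarithm based on the double exponential formula, *J. Comput. Appl. Math.* 373 (2020) 112396.
4. H. Takahasi, M. Mori, Double exponential formulas for numerical integration, *Publ. Res. Inst. Math. Sci.* 9 (1974) 721–741.
5. T. Okayama, T. Setogawa, Improved algorithms for computing the matrix logarithm based on the double-exponential formula, arXiv:2610.25361.
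6. J. N. Lyness, When not to use an automatic quadrature routine, *SIAM Rev.* 25 (1983) 63–87.
7. N. Yamanaka, T. Okayama, S. Oishi, T. Ogita, A fast verified automatic integration algorithm using double exponential formula, *Nonlinear Theory Appl. IEICE* 1 (2010) 119–132.
8. L. Aceto, F. Durastante, Theoretical error estimates for computing the matrix logarithm by Padé-type approximants, arXiv:2211.06206.
9. B. Beckermann, J. Bisch, R. Luce, On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices, arXiv:2106.05098.
10. A. Frommer, M. Schweitzer, Error bounds and estimates for Krylov subspace approximations of Stieltjes matrix functions, *BIT* 56 (2016) 865–892.
11. Error control technique of quadrature-based algorithms for von Neumann entropy, arXiv:2612.26004.
12. S. Miyajima, Verified computation for the matrix principal logarithm, *Linear Algebra Appl.* 569 (2019) 38–61.
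13. L. N. Trefethen, J. A. C. Weideman, The exponentially convergent trapezoidal rule, *SIAM Rev.* 56 (2014) 385–458.
14. J.-P. Berrut, Barycentric formulae for cardinal (SINC-) interpolants, *Numer. Math.* 54 (1989) 703–718.
15. O. Nevanlinna, Multicentric holomorphic calculus, *Comput. Methods Funct. Theory* 12 (2012) 45–65.
16. J. D. Dixon, Estimating extremal eigenvalues and condition numbers of matrices, *SIAM J. Numer. Anal.* 20 (1983) 812–814.
17. F. Stenger, Numerical methods based on Whittaker cardinal, or sinc functions, *SIAM Rev.* 23 (1981) 165–224.
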